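\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\overline{\mathcal{B}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\title{A Short Proof of the Statistical Dimension Bounds for Joint-Sparse
Recovery with Prior Information via Gaussian Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the statistical dimension of the descent cone that arises when a
joint-sparse matrix is recovered with prior information by
$\ell_{2,1}$--$\ell_{2,1}$ minimization. The main theorem of Hu, Lin, Hsieh,
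Liang, and Lu approximates it by an explicit formula, with an error that depends
on the signal length, the sparsity, and the weight of the prior. We prove this
theorem from a single differential inequality, which holds because minimizing
over one scalar changes a Hessian by a matrix of rank at most one. The error
estimate needs only calculus and uses nothing about the objective except
convexity. It also lowers the error to $1$, which is the best absolute constant.
\end{abstract}

\section{Introduction}

\subsection{Background and Problem Definition}

In compressive sensing with multiple measurement vectors, one observes $Y=AX_0$,
where $A\in\R^{m\times n}$ is known and $X_0\in\R^{n\times l}$ has $k$ nonzero
rows, $1\le k\le n$. If a guess $W$ of $X_0$ is available, one can fix a weight
$\lambda\ge0$ and solve
\[
(\mathrm{ML1P})\qquad
\min_X\ \zeta_W(X):=\|X\|_{2,1}+\lambda\|X-W\|_{2,1}
\quad\text{s.t.}\quad Y=AX .
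\]
Mota \emph{et al.}~\cite{MDR} studied the case $l=1$. For general $l$, Hu
\emph{et al.}~\cite{Hu} assess (ML1P) through the statistical dimension (S.D.)
$\delta$ of the descent cone of $\zeta_W$ at $X_0$. Their main theorem
\cite[Theorems 3.1 and 3.4]{Hu} states that, if $0\notin\partial\zeta_W(X_0)$,
\begin{equation}\label{eq:goal}
\psi_p-\frac{2(1+\lambda)\sqrt n}{(1-\lambda)\sqrt k}\ \le\ \delta\ \le\ \psi_p,
\qquad
\psi_p=\inf_{\tau\ge0}\E\dist^2\bigl(G,\tau\,\partial\zeta_W(X_0)\bigr),
\end{equation}
where $G$ is a standard Gaussian matrix, and it expresses $\psi_p$ by
one-dimensional integrals. Here $\lambda<1$ is implicit, since otherwise the
error term is undefined or negative. The theorem also gives the bounds at any $X$
with $0\notin\partial\zeta_W(X)$, with the error term
\begin{equation}\label{eq:xi}
\xi(X)=\frac{2\|X\|_F\,\sup\{\|S\|_F:S\in\partial\zeta_W(X)\}}
{\langle\partial\zeta_W(X),X\rangle}.
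\end{equation}

The upper bound is a standard recipe \cite{Stojnic,CRPW,ALMT}, so the difficulty
lies in the lower bound. The closest earlier result is due to Amelunxen \emph{et
al.}~\cite[Theorem 4.3]{ALMT}, who obtain the error \eqref{eq:xi} for norms. They
establish differentiability and strict convexity properties in $\tau$, select a
minimizing $\tau$ for each $G$, prove Lipschitz bounds for this selection and for
a derivative, and apply the Gaussian variance inequality to both. Foygel and
Mackey~\cite{FM} and Daei \emph{et al.}~\cite{DHAL} give other error estimates
under a weak decomposability assumption. In all of these arguments the
subdifferential lies in a hyperplane that misses the origin.

The proof in \cite{Hu} adapts that of \cite{ALMT} to $\zeta_W$, and two of its
steps need further hypotheses (we refer to the arXiv text). First, its Eq.~(4)
treats $\langle S,X\rangle$ as constant over $S\in\partial\zeta_W(X)$. For
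$\lambda>0$ this fails whenever $W$ matches a nonzero row of $X$ exactly. Second,
its last step uses $\|X_0\|_F\le\|X_0\|_{2,1}/\sqrt k$, which holds only when the
nonzero rows have equal norms. Neither step has a counterpart below.

\subsection{Contributions of This Paper}

\begin{itemize}
\item We give a short and complete proof of the main theorem of \cite{Hu}. One
Hessian computation replaces the Lipschitz selection, the two variance bounds, and
the estimates on the size of subgradients. We use no lemma of \cite{Hu} or
\cite{ALMT} and no concentration inequality.
\item The proof yields $\psi_p-1\le\delta\le\psi_p$ for every $\lambda\ge0$, and
the same error for every finite convex objective. The constant $1$ is sharp. To
our knowledge, this bound is new.
\end{itemize}

The tools are classical. Interpolation along the heat flow is the semigroup method
described in \cite{BGL}. Cordero-Erausquin \emph{et al.}~\cite[Proposition 2]{CGNT}
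similarly differentiate an optimal value, in their case a Legendre transform, along
this flow. The link between partial minimization and Schur complements is textbook
material \cite[Appendix A.5.5]{BV}. The explicit formula for $\psi_p$ belongs to
\cite{Hu}; we only merge the four cases of that calculation into one.

\subsection{Notations}

The rows of a matrix $X$ are $x^1,\dots,x^n$. We write
$\|X\|_{2,1}=\sum_i\|x^i\|_2$ and $\Lambda_X=\{i:x^i\ne0\}$, and identify
$\R^{n\times l}$, carrying the Frobenius norm, with Euclidean $\R^N$, $N=nl$. The
closed unit ball of $\R^l$ is $\B$. For a vector $v\neq0$ put
$\sgn(v)=v/\|v\|_2$, and put $\sgn(0)=0$. The vector $g$ and the matrix $G$ have
independent $N(0,1)$ entries. Finally, $t_+=\max(t,0)$, $\Pi_{\C}$ is the
Euclidean projection onto $\C$, and $\preceq$ is the semidefinite order.

\section{Conic Geometry}

This section recalls two definitions and the known formula that expresses the S.D.
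by subgradients. Let $f:\R^N\to\R$ be convex. Then $\partial f(x)$ is nonempty,
compact, and convex, and the directional derivative is
$f'(x;v)=\max_{z\in\partial f(x)}\langle z,v\rangle$
\cite[Theorem 23.4]{Rock}.

\begin{defn}[Descent cone \cite{ALMT}]
$\D(f,x):=\{v\in\R^N: f(x+tv)\le f(x)\text{ for some }t>0\}$.
\end{defn}

\begin{defn}[Statistical dimension \cite{ALMT}]
For a convex cone $\C\subset\R^N$ with closure $\overline{\C}$, set
$\delta(\C):=\E\|\Pi_{\overline{\C}}(g)\|_2^2$.
\end{defn}

\begin{lem}[Polarity; cf.\ \cite{Rock,ALMT}]\label{lem:polar}
If $K=\partial f(x)$ does not contain $0$, then
\[
\delta(\D(f,x))=\E\inf_{\tau\ge0}\dist^2(g,\tau K).
\]
\end{lem}

\begin{proof}
The convex cone $\C=\bigcup_{\tau\ge0}\tau K$ is closed, because $K$ is compact
and misses $0$. Its polar $\C^\circ$ satisfies
\[
\{v:f'(x;v)<0\}\subset\D(f,x)\subset\{v:f'(x;v)\le0\}=\C^\circ .
\]
Separating $0$ from $K$ gives a vector $v_0$ in the first set, which then contains
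$\C^\circ+\eta v_0$ for all $\eta>0$. Thus $\overline{\D(f,x)}=\C^\circ$. Moreau's
decomposition $g=\Pi_{\C}(g)+\Pi_{\C^\circ}(g)$ gives
$\|\Pi_{\C^\circ}(g)\|_2=\dist(g,\C)$, as required.
\end{proof}

\section{Estimation of S.D. in (ML1P)}

By Lemma~\ref{lem:polar}, the error in \eqref{eq:goal} is the cost of choosing
$\tau$ before seeing $g$ instead of after. We pass from one choice to the other
continuously, by choosing $\tau$ when a part of $g$ of variance $s$ is still
hidden. The cost turns out to grow at rate at most $1$ as $s$ runs from $0$ to $1$.

\begin{thm}[Error bound of S.D.]\label{thm:error}
Let $f:\R^N\to\R$ be convex, and suppose that $K=\partial f(x_0)$ does not contain
$0$. With $F(\tau)=\E\dist^2(g,\tau K)$, we have
\[
\inf_{\tau\ge0}F(\tau)-1\ \le\ \delta(\D(f,x_0))\ \le\ \inf_{\tau\ge0}F(\tau).
\]
\end{thm}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:polar}, since $\E\inf\le\inf\E$. For
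the lower bound we use two properties of $h(x,\tau)=\dist^2(x,\tau K)$.
\begin{itemize}
\item[(a)] $h$ is jointly convex. Indeed, it is the minimum over $y$ of
$\|x-y\|_2^2$ subject to $(y,\tau)$ lying in the convex set
$\{(y,\tau):\tau\ge0,\ y\in\tau K\}$.
\item[(b)] $h(x,\tau)-\|x\|_2^2=\min_{y\in\tau K}(\|y\|_2^2-2\langle x,y\rangle)$
is concave in $x$.
\end{itemize}
Fix $\varepsilon>0$. For $s\ge0$ and $\tau>0$ define
\[
H(s,x,\tau)=\E\,h(x+\sqrt s\,g,\tau)+\varepsilon(\tau+\tau^{-1}),
\qquad
u(s,x)=\min_{\tau>0}H(s,x,\tau).
\]
The $\varepsilon$-term ensures that there is exactly one minimizer
$\tau^*(s,x)\in(0,\infty)$. Below, $\nabla$ and $\Delta$ act on $x$.

\medskip\noindent\emph{Step 1: a differential inequality.}
Let $s>0$ and let $p_s$ be the density of $N(0,sI)$. Since
$h(\tau z,\tau)=\tau^2\dist^2(z,K)$,
\[
\E\,h(x+\sqrt s\,g,\tau)=\tau^{N+2}\int_{\R^N}\dist^2(z,K)\,p_s(\tau z-x)\,dz .
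\]
Hence $H$ is smooth in all three variables, and $\partial_sH=\frac12\Delta H$. By
(a), (b), and the $\varepsilon$-term, its Hessian in $(x,\tau)$ has the form
\[
\begin{pmatrix}M&b\\ b^T&c\end{pmatrix}\succeq0,
\qquad M\preceq2I,\qquad c>0 .
\]
Testing this matrix on the vectors $(v,-b^Tv/c)$ gives
\begin{equation}\label{eq:schur}
0\preceq bb^T/c\preceq M\preceq2I,
\qquad\text{and so}\qquad \|b\|_2^2/c\le2 .
\end{equation}
By the implicit function theorem applied to $\partial_\tau H=0$, the minimizer
$\tau^*$ is smooth and $\nabla\tau^*=-b/c$. With $H$ and its derivatives evaluated
at $\tau^*$, the chain rule gives
\begin{equation}\label{eq:chain}
\partial_su=\partial_sH=\tfrac12\tr M,\qquad
\nabla u=\nabla H,\qquad
\nabla^2u=M-bb^T/c .
\end{equation}
Therefore
\begin{equation}\label{eq:key}
\partial_su-\tfrac12\Delta u=\frac{\|b\|_2^2}{2c}\le1 .
\end{equation}

\medskip\noindent\emph{Step 2: integration.}
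Put $\varphi(s)=\E\,u(s,\sqrt{1-s}\,g)$ for $0\le s\le1$. By \eqref{eq:schur} and
\eqref{eq:chain}, $\partial_su$ and $\nabla^2u$ are bounded, so for $0<s<1$ we may
differentiate under the expectation. Gaussian integration by parts and
\eqref{eq:key} give
\[
\varphi'(s)=\E\Bigl[\partial_su-\frac{\langle g,\nabla u\rangle}{2\sqrt{1-s}}\Bigr]
=\E\bigl[\partial_su-\tfrac12\Delta u\bigr]\le1 .
\]
The function $u$ is continuous up to $s=0$, because $u(0,\cdot)$ is finite and
convex, and Jensen's inequality with (a) and (b) gives $0\le u(s,x)-u(0,x)\le Ns$.
Also $0\le u(s,x)\le H(s,x,1)=O(1+\|x\|_2^2)$ for $s\le1$. Thus $\varphi$ is
continuous on $[0,1]$, and
\[
\inf_{\tau\ge0}F(\tau)\le\varphi(1)\le1+\varphi(0)
=1+\E\min_{\tau>0}\bigl[h(g,\tau)+\varepsilon(\tau+\tau^{-1})\bigr].
\]
As $\varepsilon\downarrow0$, the last minimum decreases to
$\inf_{\tau\ge0}h(g,\tau)$, since $h$ is continuous at $\tau=0$. Dominated
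convergence and Lemma~\ref{lem:polar} finish the proof.
\end{proof}

It remains to evaluate $F$ for $f=\zeta_W$. As in \cite{Hu}, sort the row indices
into
\[
E_1=\Lambda_{X_0}\cap\Lambda_{X_0-W},\quad
E_2=\Lambda_{X_0}\cap\Lambda_{X_0-W}^c,\quad
E_3=\Lambda_{X_0}^c\cap\Lambda_{X_0-W},\quad
E_4=\Lambda_{X_0}^c\cap\Lambda_{X_0-W}^c .
\]
For $i\in E_1$, let $\theta_i=\angle Ox_0^iw^i$ be the angle between $x_0^i$ and
$x_0^i-w^i$. Recall also that the norm of an $N(\mu,I_l)$ vector with
$\|\mu\|_2=a$ has the noncentral chi density \cite[Chapter 29]{JKB}
\[
\rho_a(t)=\frac{a\,t^l\,e^{-(t^2+a^2)/2}}{(at)^{l/2}}\,I_{l/2-1}(at)\quad(a>0),
\qquad
\rho_0(t)=\frac{2^{1-l/2}}{\Gamma(l/2)}\,t^{l-1}e^{-t^2/2},
\]
for $t>0$, where $I_{l/2-1}$ is the modified Bessel function of the first kind.

\begin{thm}[S.D. of the descent cone in (ML1P)]\label{thm:main}
Let $\lambda\ge0$, and let $X_0,W\in\R^{n\times l}$ satisfy
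$0\notin\partial\zeta_W(X_0)$. Then
\[
\psi_p-1\ \le\ \delta(\D(\zeta_W,X_0))\ \le\ \psi_p,
\qquad
\psi_p=\inf_{\tau\ge0}\,(T_1+T_2+T_3+T_4),
\]
where
\begin{align*}
T_1&=|E_1|(l+\tau^2+\tau^2\lambda^2)+2\tau^2\lambda\sum_{i\in E_1}\cos\theta_i,&
T_2&=|E_2|\int_{\tau\lambda}^\infty(t-\tau\lambda)^2\rho_\tau(t)\,dt,\\
T_3&=|E_3|\int_\tau^\infty(t-\tau)^2\rho_{\tau\lambda}(t)\,dt,&
T_4&=|E_4|\int_{\tau(1+\lambda)}^\infty\bigl(t-\tau(1+\lambda)\bigr)^2\rho_0(t)\,dt .
\end{align*}
\end{thm}

\begin{proof}
The subdifferential of $\|\cdot\|_2$ at $v$ is $\{\sgn(v)\}$ if $v\ne0$, and $\B$
if $v=0$. Subdifferentials of finite convex functions add
\cite[Theorem 23.8]{Rock}. So $\partial\zeta_W(X_0)$ is the product, over the
rows, of the balls $\gamma^i+r_i\B$, where
$\gamma^i=\sgn(x_0^i)+\lambda\sgn(x_0^i-w^i)$ and
\[
\begin{array}{c|cccc}
 & i\in E_1 & i\in E_2 & i\in E_3 & i\in E_4\\ \hline
\|\gamma^i\|_2^2 & 1+\lambda^2+2\lambda\cos\theta_i & 1 & \lambda^2 & 0\\
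r_i & 0 & \lambda & 1 & 1+\lambda
\end{array}
\]
The squared distance to a product is the sum of the squared distances to its
factors. Hence
\[
F(\tau)=\sum_{i=1}^n\E\bigl(\|g^i-\tau\gamma^i\|_2-\tau r_i\bigr)_+^2
=\sum_{i=1}^n\int_{\tau r_i}^\infty(t-\tau r_i)^2\,\rho_{\tau\|\gamma^i\|_2}(t)\,dt .
\]
For $i\in E_1$ the summand is
$\E\|g^i-\tau\gamma^i\|_2^2=l+\tau^2\|\gamma^i\|_2^2$. By the table, the rows in
$E_j$ contribute $T_j$ for each $j$. Now apply Theorem~\ref{thm:error}.
\end{proof}

Theorem~\ref{thm:main} contains both forms of the theorem of \cite{Hu}. The error
term in \eqref{eq:goal} is at least $2$, because $k\le n$ and $0\le\lambda<1$. In
\eqref{eq:xi}, read the denominator as $\langle S,X\rangle$ for any
$S\in\partial\zeta_W(X)$ that makes it positive. The Cauchy--Schwarz inequality
then gives $\xi(X)\ge2$, and we apply Theorem~\ref{thm:main} at $X$.

\section{Verification}

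We verify by an example that no smaller absolute constant can replace $1$, even
for (ML1P). The proofs above do not depend on this section.

Take $W=0$ and $n=k+1$, and let the first $k$ rows of $X_0$ be the nonzero ones.
Then $\zeta_W=(1+\lambda)\|\cdot\|_{2,1}$. After absorbing the factor $1+\lambda$
into $\tau$, we have
\[
h(G,\tau)=\sum_{i\le k}\|g^i\|_2^2-2\tau Z+k\tau^2+(R-\tau)_+^2,
\]
where $Z=\sum_{i\le k}\langle g^i,\sgn(x_0^i)\rangle\sim N(0,k)$ is independent of
$R=\|g^n\|_2$. On the event $|Z|\le R$, the minimizer in $\tau$ is
$(R+Z)/(k+1)\in[0,R]$. Since $h(G,\tau)-k\tau^2$ is convex in $\tau$,
Lemma~\ref{lem:polar} shows that, for every $\tau\ge0$,
\[
F(\tau)-\delta\ \ge\
k\,\E\Bigl[\Bigl(\tau-\frac{R+Z}{k+1}\Bigr)^2\mathbf 1_{\{|Z|\le R\}}\Bigr]
\ \ge\ \frac{k}{(k+1)^2}\,\E\bigl[Z^2\mathbf 1_{\{|Z|\le R\}}\bigr].
\]
In the second inequality, the term linear in $Z$ vanishes by symmetry. As
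$l\to\infty$, we have $R\to\infty$ in probability, so
$\liminf_{l\to\infty}(\psi_p-\delta)\ge k^2/(k+1)^2$. This tends to $1$ as
$k\to\infty$.

\section{Conclusion}

The S.D. bounds for joint-sparse recovery with prior information follow from the
differential inequality \eqref{eq:key} and the formula for the distance to a ball.
The signal, the prior, and the weight determine the value of $\psi_p$, but its
error is always at most $1$, because only one scalar is being optimized.

\begin{thebibliography}{99}

\bibitem{MDR}
J.~F.~C. Mota, N.~Deligiannis, and M.~R.~D. Rodrigues,
``Compressed sensing with prior information: Optimal strategies, geometry, and
bounds,'' arXiv:1408.5250, 2014.

\bibitem{Hu}
S.-W. Hu, G.-X. Lin, S.-H. Hsieh, W.-J. Liang, and C.-S. Lu,
``Performance analysis of joint-sparse recovery from multiple measurement vectors
with prior information via convex optimization,'' arXiv:1509.06655, 2015.

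\bibitem{Stojnic}
M.~Stojnic,
``Various thresholds for $\ell_1$-optimization in compressed sensing,''
arXiv:0907.3666, 2009.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky,
``The convex geometry of linear inverse problems,''
\emph{Foundations of Computational Mathematics}, vol.~12, pp.~805--849, 2012.

\bibitem{ALMT}
D.~Amelunxen, M.~Lotz, M.~B. McCoy, and J.~A. Tropp,
``Living on the edge: Phase transitions in convex programs with random data,''
\emph{Information and Inference}, vol.~3, pp.~224--294, 2014.

\bibitem{FM}
R.~Foygel and L.~Mackey,
``Corrupted sensing: Novel guarantees for separating structured signals,''
\emph{IEEE Transactions on Information Theory}, vol.~60, pp.~1223--1247, 2014.

\bibitem{DHAL}
S.~Daei, F.~Haddadi, A.~Amini, and M.~Lotz,
``On the error in phase transition computations for compressed sensing,''
arXiv:1806.10583, 2018.

\bibitem{BGL}
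D.~Bakry, I.~Gentil, and M.~Ledoux,
\emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{CGNT}
D.~Cordero-Erausquin, N.~Gozlan, S.~Nakamura, and H.~Tsuji,
``Duality and heat flow,'' arXiv:2403.15357, 2024.

\bibitem{BV}
S.~Boyd and L.~Vandenberghe,
\emph{Convex Optimization}, Cambridge University Press, 2004.

\bibitem{Rock}
R.~T. Rockafellar,
\emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{JKB}
N.~L. Johnson, S.~Kotz, and N.~Balakrishnan,
\emph{Continuous Univariate Distributions}, vol.~2, 2nd ed., Wiley, 1995.

\end{thebibliography}

\end{document}
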